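# Adaptive estimation for varying coefficient models with rough coefficients: a staircase of efficiency bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained from non-Gaussian errors in a varying coefficient model when some coefficient functions, including the intercept, are rough. These functions have Hölder smoothness $\gamma$ in an $m$-dimensional index, and the remaining constant coefficients are to be estimated. The errors are independent of the covariates, with finite variance and a sufficiently smooth density. The covariates are bounded and nondegenerate, with moments that depend sufficiently smoothly on the index. Under these conditions the rate is always $n^{-1/2}$, but the minimax asymptotic variance is a step function of $\gamma$. For $\gamma>m/4$ it is the semiparametric information bound. For $m/(2k+2)<\gamma<m/(2k)$ it is given by an explicit formula in the first $k$ derivatives of the error density. The lower bound holds when the density is known, and a new estimator attains it when the density is unknown. In quadratic regression the steps are proportional to the classical Bhattacharyya bounds, and for Gumbel errors they climb from the Fisher bound to the least squares variance. For a scalar index, analogous steps give the exact minimax constant for smooth periodic coefficient functions.

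*AMS subject classifications:* 62G08, 62G20

*Keywords:* Adaptive estimation; Bhattacharyya bound; Oracle property; Semiparametric efficiency; Varying coefficient models

## 1. Introduction

Varying coefficient models [12] let the effect of each covariate change with an index variable; see [10] for a survey. Their theory contains two reassuring findings. First, the coefficients need not be equally smooth. The two-step method of Fan and Zhang [9] estimates a smooth coefficient at the rate available if the rougher ones were known, and constant coefficients can be estimated at the root-$n$ rate [8]. Second, the error density need not be known. Chen, Wang and Yao [5], extending Linton and Xiao [16], replace the error variance $\sigma^2$ of least squares by the inverse Fisher information $1/I$. They take all coefficients to be three times differentiable, and they suggest the partially linear model as a further direction. One might expect both gains to be available whenever the smooth coefficients can be estimated at their own rate. We show that this is false and find what holds instead.

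Let $y$ be the response, $z\in\mathbb R^p$ and $x\in\mathbb R^d$ the covariates, and $u\in[0,1]^m$ the index, with density $q$. We observe $n$ independent copies from

$$y=z^\top\theta(u)+x^\top g(u)+\epsilon,\qquad x_1\equiv1. \tag{1.1}$$

The error $\epsilon$ is independent of $(u,x,z)$, with mean zero, variance $\sigma^2$ and density $f$. The nuisance function satisfies $\|g\|_\gamma\le L$, where $\|\cdot\|_\gamma$ is the Hölder norm of order $\gamma>0$. We estimate $\theta$ in two settings, each with its own rate $n^{-b}$.

- **(C)** $\theta$ is a constant vector with $|\theta|\le L$. Here $b=1/2$.
- **(V)** $m=1$, and $\theta$ is 1-periodic with $\|\theta\|_2\le L$ and $\|\theta^{(\beta)}\|_2\le L$ for an integer $\beta\ge1$. Here $b=\beta/(2\beta+1)$.

Efficient regression with an unknown error density was developed by Bickel [3], Cuzick [7] and Schick [22]. Young, Shah and Samworth [25] recently obtained the Fisher information gain in nonparametric regression with covariate-dependent errors. Rough nuisance functions are known to cause trouble. Ritov and Bickel [19] showed that information bounds need not be attainable. Robins et al. [20,21] showed that the rate for several functionals drops below root-$n$ when the smoothness is less than a quarter of the dimension. Estimating equations that are orthogonal to a nuisance parameter to higher order were studied in [17,14]. Closest to our construction, Waterman and Lindsay [24] and Bonhomme, Jochmans and Weidner [4] project a known score off higher derivatives of the likelihood, in order to reduce incidental parameter bias. To our knowledge, the variances of such projected scores have not been shown to be minimax bounds over smoothness classes.

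In this article we define information matrices $J_1\succeq J_2\succeq\cdots$, where $J_1$ is the usual efficient information. Under the regularity conditions in the Appendix, the exact asymptotic minimax risk is governed by $J_k$ when

$$\frac{mb}{k+1}<\gamma<\frac{mb}{k}. \tag{1.2}$$

For $k=1$ the upper restriction is not needed in (C), and becomes $\gamma<\beta$ in (V). The tangent space of the model is the same for every $\gamma$, so it does not determine the efficiency bound, even though the rate never changes. The bound is attained without knowledge of $f$. Thus ignorance of the error density is free on every step, while roughness of $g$ has a price that we compute exactly.

Section 2 gives the bounds, the estimator and the main theorems. Section 3 works out examples, and Section 4 discusses limitations. The conditions and proofs are in the Appendix.

## 2. Adaptive estimation of order $k$

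### 2.1. Introduction to the method

Write $\rho_l=f^{(l)}/f$ and $I=E\rho_1(\epsilon)^2$. The following heuristic motivates our definitions. Neighbouring values of the index are about $n^{-1/m}$ apart. An oscillation $e$ of $g$ below this scale has size $n^{-\gamma/m}$ and acts like an independent random slope. It multiplies the density of an observation by

$$\frac{f(\epsilon-x^\top e)}{f(\epsilon)}\approx1+\sum_{l\ge1}\frac{(-x^\top e)^l}{l!}\rho_l(\epsilon).$$

The $l$th term exceeds the precision $n^{-b}$ when $l\gamma<mb$. Each such term should be treated as a nuisance score.

Let $\mathcal P_j$ be the span of the monomials $x^\alpha$ with $|\alpha|=j$. Since $x_1=1$, these spaces increase with $j$. Let $\Pi_jz$ be the least squares projection of $z$ on $\mathcal P_j$, conditionally on $u$. Fix $k\ge1$ and put

$$z_j=\Pi_jz-\Pi_{j-1}z\quad(2\le j\le k),\qquad z_{k+1}=z-\Pi_kz,\qquad w=z-\Pi_1z=\sum_{j=2}^{k+1}z_j .$$

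Write $\Omega_j(u)=E(z_jz_j^\top\mid u)$ and $\Omega(u)=E(ww^\top\mid u)$. For $2\le j\le k$, let $\phi_j$ be the residual of $-\rho_1$ after projection on $\rho_j,\dots,\rho_k$ in $L^2(f)$. Let $\phi_{k+1}=-\rho_1$ and $\iota_{jk}=E\phi_j(\epsilon)^2$. The *score and information of order $k$* are

$$S_k=\sum_{j=2}^{k+1}z_j\phi_j(\epsilon),\qquad J_k(u)=E(S_kS_k^\top\mid u)=\sum_{j=2}^{k+1}\iota_{jk}\,\Omega_j(u). \tag{2.1}$$

**Proposition 2.1.** *Under the conditions in the Appendix, $S_k$ is the residual of $-z\rho_1(\epsilon)$ after projection, given $u$, on the span of the functions $x^\alpha\rho_{|\alpha|}(\epsilon)$ with $1\le|\alpha|\le k$. Moreover,*

$$I\,\Omega=J_1\succeq J_2\succeq\cdots\succeq J_k\succeq\Omega/\sigma^2,\qquad J_1-J_k=\sum_{j=2}^k(I-\iota_{jk})\Omega_j . \tag{2.2}$$

*In particular, $J_k=J_1$ if $\epsilon$ is Gaussian or if $E(z\mid u,x)$ is linear in $x$.*

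### 2.2. Computation: a debiased two-step algorithm

Put $\ell=\lceil\log n\rceil$, $T=\lceil\exp\sqrt{\log n}\,\rceil$ and $K=5k+4$. Each preliminary computation below uses a fresh fold of $\lfloor n/\ell\rfloor$ observations, and $\mathbb P_n$ is the average over the fold in use. If a step is undefined, the output is zero. There are three building blocks.

*Cube fits.* To make a fit of size $t$, divide $[0,1]^m$ into equal cubes with volume of order $t\ell^2/n$. In each cube, take the first $t$ observations that fall there. Fit (1.1) to them by least squares, with all coefficients polynomials of degree $m$ in $u$. Set the fit to zero if the average Gram matrix, with $u$ rescaled to the unit cube, has an eigenvalue below $1/\ell$. The *fine fits* $\hat g_1,\dots,\hat g_K$ are fits of size $T$, made from $K$ successive groups of observations in each cube.

*Debiasing.* Given pilot estimates $\tilde\theta$ and $\tilde g$, let $\tilde\epsilon=y-z^\top\tilde\theta(u)-x^\top\tilde g(u)$. For a smooth function $\phi$, define

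$$\mathcal D\phi=\sum_{i=0}^K\frac{\phi^{(i)}(\tilde\epsilon)}{i!}\prod_{l=1}^i x^\top\{\tilde g(u)-\hat g_l(u)\}. \tag{2.3}$$

This is the split-sample Taylor correction of [13,15]. On average it evaluates $\phi$ at a residual that has the small bias of the fine fits and none of their noise.

*Updates.* Let $\vartheta$ be a current estimate, $S$ a vector-valued score, $M(u)$ a matrix function and $\hat q$ an estimate of $q$. In (C), set

$$\mathcal U(\vartheta,S,M)=\vartheta+\Big(\int\hat qM\Big)^{-1}\mathbb P_nS .$$

In (V), let $\psi_1,\psi_2,\dots$ be the trigonometric basis, with frequencies $\omega_a=2\pi\lfloor a/2\rfloor$, and set

$$\mathcal U(\vartheta,S,M)=\sum_a\lambda_a\Big[\int\vartheta\psi_a+\mathbb P_n\{\psi_a(\hat qM)^{-1}S\}\Big]\psi_a .$$

Here $\lambda_a=\{1-(\omega_a/\omega_*)^\beta\}_+$ are Pinsker's weights [18], with

$$\omega_*^{2\beta+1}=\frac{\pi(\beta+1)(2\beta+1)L^2n}{\beta v},\qquad v=\int\operatorname{tr}(\hat qM)^{-1}. \tag{2.4}$$

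To estimate the functions $\phi_j$, let $\varphi_0=1$. List the functions $\cos\omega t$ and $\sin\omega t$ with positive rational $\omega$ as $\varphi_1,\varphi_2,\dots$, so that $\varphi_a$ has frequency at most $a$. Let $\mathcal B_n$ be the set of combinations of $\varphi_0,\dots,\varphi_\ell$ with coefficients in $[-\ell,\ell]$.

**Algorithm 2.1.**

*Step 1.* Estimate the conditional moments in Condition 2 by piecewise polynomial regression, and $q$ by piecewise polynomial projection. Use degree $s=m(3k+2)$ and cubes with side of order $n^{-1/(2s+m)}$. Substitution gives $\hat z_j,\hat w,\hat\Omega_j$ and $\hat\Omega$.

*Step 2.* Compute a cube fit $(\check\theta,\tilde g)$ of size $\lceil n^{2/3}\rceil$. In (C), replace $\check\theta$ by its integral. On a new fold, compute
$$\tilde\theta=\mathcal U\big(\check\theta,\ \hat w(y-z^\top\check\theta-x^\top\tilde g),\ \hat\Omega\big).$$

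*Step 3.* Compute fine fits. On a new fold, put $\hat\mu_l(\phi)=\mathbb P_n\mathcal D\phi^{(l)}$. For $2\le j\le k+1$, let $\hat\phi_j$ minimize
$$\mathbb P_n\phi(\tilde\epsilon)^2-2\hat\mu_1(\phi)$$
over $\phi\in\mathcal B_n$, subject to $\hat\mu_l(\phi)=0$ for $l=0$ and for $j\le l\le k$.

*Step 4.* Compute new fine fits. Using all remaining observations, return $\hat\theta=\mathcal U(\tilde\theta,\hat S,\hat J)$, where
$$\hat S=\sum_j\hat z_j\,\mathcal D\hat\phi_j,\qquad \hat J=\sum_j\hat\mu_1(\hat\phi_j)\hat\Omega_j .$$

Step 3 is a convex quadratic program, a constrained form of the score matching criterion of Cox [6]. The algorithm uses $k$, and in (V) also $\beta$ and $L$. It does not use $f$ or $\gamma$.

### 2.3. Asymptotic results

The conditions of order $k$ are listed in the Appendix. In brief, they require $E\rho_l(\epsilon)^2<\infty$ for $l\le k$, and a bounded nondegenerate design whose conditional moments have $m(3k+2)$ derivatives in $u$. The density $f$ and the design distribution are fixed as $n\to\infty$. Write $\bar J_k=EJ_k(u)$.

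**Theorem 2.1.** *In setting (C), suppose that the conditions of order $k$ hold and $\gamma>m/(2k+2)$. Then*

$$\sqrt n(\hat\theta-\theta)\xrightarrow{D}N(0,\bar J_k^{-1}),$$

*uniformly over $|\theta|\le L$ and $\|g\|_\gamma\le L$.*

The next theorem shows that this variance cannot be improved, even locally.

**Theorem 2.2.** *In setting (C), suppose that the conditions of order $k$ hold, and that either $k=1$ or $\gamma<m/(2k)$. Then, for every $\theta_0$, $g_0$, $\delta>0$ and $c\in\mathbb R^p$,*

$$\lim_{A\to\infty}\liminf_{n\to\infty}\ \inf_{\theta^\circ}\ \sup_{|\theta-\theta_0|\le\delta,\ \|g-g_0\|_\gamma\le\delta}E\min\big[A,\ n\{c^\top(\theta^\circ-\theta)\}^2\big]\ \ge\ c^\top\bar J_k^{-1}c .$$

*The infimum is over all estimators, including those that know $f$ and the design distribution.*

Together, the theorems identify the minimax variance on each interval (1.2). Lipschitz coefficients, for example, are past the first threshold once $m\ge5$.

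For coefficient functions, define

$$v_k=\int_0^1\frac{\operatorname{tr}J_k(u)^{-1}}{q(u)}\,du,\qquad \mathcal R_k=\{(2\beta+1)L^2\}^{1/(2\beta+1)}\Big\{\frac{\beta v_k}{\pi(\beta+1)}\Big\}^{2b}.$$

Let $R_n(\theta^\circ;A)$ be the supremum of $E\min\{A,n^{2b}\|\theta^\circ-\theta\|_2^2\}$ over the parameters $(\theta,g)$ of setting (V).

**Theorem 2.3.** *In setting (V), suppose that the conditions of order $k$ hold.*

*(a) If $\gamma>b/(k+1)$, then $\limsup_nR_n(\hat\theta;A)\le\mathcal R_k$ for every $A$.*

*(b) If $\gamma<b/k$, or if $k=1$ and $\gamma<\beta$, then*
$$\lim_{A\to\infty}\liminf_{n\to\infty}\inf_{\theta^\circ}R_n(\theta^\circ;A)\ge\mathcal R_k,$$
*even for estimators that know $f$ and the design distribution.*

## 3. Examples

**Example 1** (*Quadratic regression*). Let $u$ be uniform, and let $t$ be bounded and independent of $u$, with at least three support points. Consider

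$$y=g_1(u)+g_2(u)t+\theta t^2+\epsilon .$$

Here $z_2=w$ and the other $z_j$ vanish. The minimax variance on the $k$th step is therefore $B_k/\Omega$, where

$$B_k=1/\iota_{2k}=\big[\{E\rho_i\rho_j\}_{i,j\le k}^{-1}\big]_{11}.$$

This is Bhattacharyya's bound of order $k$ for a location parameter [2]. We have $E\epsilon\rho_1=-1$ and $E\epsilon\rho_l=0$ for $l\ge2$, so $B_k$ is also the squared norm of the projection of $\epsilon$ on $\rho_1,\dots,\rho_k$. Hence $B_1=1/I$, and $B_k\uparrow\sigma^2$ exactly when $\epsilon$ lies in the closed span of the $\rho_l$.

Take Gumbel errors, $\epsilon=\log G-E\log G$ with $G$ standard exponential. Then $\rho_l$ is a centered polynomial of degree $l$ in $G$. The orthonormal Laguerre polynomials satisfy $E\{L_j(G)\log G\}=-1/j$, so

$$B_k=1+\frac1{2^2}+\cdots+\frac1{k^2}\ \uparrow\ \frac{\pi^2}6=\sigma^2 .$$

**Table 1.** Minimax variance, multiplied by $\Omega$, for Gumbel errors.

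| $\gamma/m$ | $>1/4$ | $(1/6,1/4)$ | $(1/8,1/6)$ | $(1/10,1/8)$ | $\to0$ |
|---|---|---|---|---|---|
| Variance | 1 | 1.250 | 1.361 | 1.424 | 1.645 |

Every step is strict, and in the limit no gain over least squares remains.

**Example 2** (*The oracle property*). In setting (V), let $u$ and $t$ be independent and uniform on $[0,1]$ and $[-1,1]$. Take $x=(1,t)^\top$ and $z=t^2-1/3$. Since $E(zx^\top)=0$, the matrix $J_1$ is also the information when $g$ is known. For Gaussian errors, Theorem 2.3 shows that not knowing $g$ costs nothing, for every $\gamma>0$. For Gumbel errors it multiplies the minimax risk by $(\sum_{j\le k}j^{-2})^{2b}$ on the $k$th step. Thus the oracle property can hold for the rate and fail for the constant.

**Example 3** (*Skewed and symmetric errors*). For a general design, the first step is

$$J_1-J_2=\frac{(E\rho_1\rho_2)^2}{E\rho_2^2}\,\Omega_2 .$$

It vanishes for symmetric $f$, in which case
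$$J_1-J_3=\frac{(E\rho_1\rho_3)^2}{E\rho_3^2}(\Omega_2+\Omega_3).$$
If $z$ is a treatment indicator, $\Omega_2$ and $\Omega_3$ measure the quadratic and cubic parts of the propensity score as a function of $x$.

## 4. Discussion

The gain from adapting to the error density depends on the smoothness of the coefficients that are not of interest. Fine oscillations of those coefficients change the shape of the residual distribution, and the part of the score that they can imitate is lost.

Several questions remain. At a threshold $\gamma=mb/k$ with $k\ge2$, our results only place the risk between the bounds of orders $k-1$ and $k$. We have not minimized the smoothness required of the design, although some is to be expected in view of [21]. The order $k$ must be supplied by the user. Finally, Algorithm 2.1 was built to attain the bound, and we make no claim about its performance in small samples.

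## Appendix

**Conditions of order $k$.**

1. The vector $(x,z)$ is bounded, $x_1=1$, and $q$ is bounded away from zero on $[0,1]^m$.
2. The following functions have continuous derivatives up to order $s=m(3k+2)$ on $[0,1]^m$: $q(u)$; $E(zz^\top\mid u)$; $E(x^\alpha\mid u)$ for $|\alpha|\le2k$; and $E(zx^\alpha\mid u)$ for $|\alpha|\le k$.
3. The conditional second moment matrix of $(z,x)$ is positive definite for every $u$. For each $j\le k$, a known set of monomials is a basis of $\mathcal P_j$ on the support of $x$, and its conditional second moment matrix is positive definite for every $u$.
4. The error is independent of $(u,x,z)$, with mean zero and finite variance. The functions $f,\dots,f^{(k-1)}$ are absolutely continuous, and $\int(f^{(l)})^2/f<\infty$ for $1\le l\le k$.

Each $f^{(l)}$ vanishes almost everywhere on $\{f=0\}$. By Cauchy–Schwarz, $(1+|t|)f^{(l)}(t)$ is integrable. For smooth $\phi$ with bounded derivatives, integration by parts therefore gives

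$$\mu_l(\phi):=E\phi^{(l)}(\epsilon)=(-1)^lE\phi(\epsilon)\rho_l(\epsilon),\qquad 0\le l\le k. \tag{A.1}$$

In particular, $E\rho_l=0$ for $l\ge1$, $E\epsilon\rho_1=-1$, and $E\epsilon\rho_l=0$ for $l\ge2$.

**Proof of Proposition 2.1.** The function $\phi_j+\rho_1$ is a combination of $\rho_j,\dots,\rho_k$, and $z_j$ has components in $\mathcal P_j$ for $j\le k$. Hence

$$S_k=-z\rho_1(\epsilon)+\sum_{1\le|\alpha|\le k}c_\alpha(u)(-1)^{|\alpha|}x^\alpha\rho_{|\alpha|}(\epsilon) \tag{A.2}$$

for continuous vector functions $c_\alpha$. If $|\alpha|=l\le k$, then
$$E(z_j\phi_jx^\alpha\rho_l\mid u)=E(z_jx^\alpha\mid u)\,E\phi_j\rho_l .$$
The first factor vanishes for $l<j$ and the second for $l\ge j$. This proves the projection property, and so the monotonicity in $k$.

Next, $E\epsilon\phi_j=1$ gives $\iota_{jk}\ge1/\sigma^2$. The rest of (2.2) follows from $\Omega=\sum_j\Omega_j$. For Gaussian errors, $\rho_1$ is proportional to $\epsilon$, so $\iota_{jk}=I$. If $E(z\mid u,x)$ is linear in $x$, then $z_2=\cdots=z_k=0$. $\square$

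### A.1. Upper bounds

Assume $\gamma>mb/(k+1)$. Decreasing $\gamma$ and enlarging the Hölder ball if necessary, we may take $\gamma\le m/2$. Then $\theta$ also has bounded Hölder norm of order $\gamma$.

We write $\tilde O(a_n)$ for a quantity bounded by $a_n\ell^C$ on an event whose probability tends to one. All statements are uniform in $(\theta,g)$. Bounds on functions of a new observation are uniform in that observation. Put

$$\kappa=\frac1{9k+9},\qquad\delta_n=n^{-s/(2s+m)},\qquad r_n=\ell\,(T\ell^2/n)^{\gamma/m}.$$

We have $\gamma/m>b/(k+1)\ge3\kappa$, $s/(2s+m)=1/2-1/(12k+10)$ and $(K+1)\kappa=5/9$. Thus, for some $\eta_0>0$ and all large $n$,

$$r_n+\delta_n\le n^{-\kappa},\qquad r_n^{k+1}+\delta_nn^{-\kappa}+n^{-(K+1)\kappa}\le n^{-b-\eta_0}. \tag{A.3}$$

Also, $T$ grows faster than every power of $\ell$.

All estimates in Step 1 have uniform error $\tilde O(\delta_n)$. This is the standard rate [23], obtained from Taylor's formula and Bernstein's inequality on each cube.

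With probability tending to one, every cube contains enough observations for the cube fits. We may therefore analyze these fits as if their folds were infinite. The groups of observations are then independent, within and across cubes.

**Lemma A.1.** *The fine fits satisfy $\hat g_l=\bar g-\xi_l$, where $\bar g$ is nonrandom and $e=g-\bar g$ obeys $\|e\|_\infty\le Cr_n$. The $\xi_l$ are centered, independent across $l$ and across cubes, and satisfy $E|\xi_l(u)|^2\le C\ell/T$. Moreover, with $\tau=\theta-\tilde\theta$,*

$$\|\tilde g-g\|_\infty+\|\tau\|_\infty=\tilde O(n^{-\kappa}),\qquad\|\tau\|_2=\tilde O(n^{-b}).$$

**Proof.** Consider a fit of size $t$ on a cube of side $h$. Its population Gram matrix is bounded below, so by Hoeffding's inequality the fit is set to zero with probability at most $Ce^{-t/C}$. Otherwise, condition on the design and compare $(\theta,g)$ with its Taylor polynomial. The bias is at most $C\ell h^\gamma$, and the covariance matrix of the fitted coefficients has norm at most $\sigma^2\ell/t$.

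Taking $t=T$ proves the claims about the fine fits. For $t=\lceil n^{2/3}\rceil$, the bias is $\tilde O(n^{-\gamma/(3m)})$. Chebyshev's inequality and a union bound over $O(n^{1/3})$ cubes bound the noise by $\tilde O(n^{-1/6})$. So $\check\theta$ and $\tilde g$ have uniform error $\tilde O(n^{-\kappa})$.

Now consider any update, conditionally on the earlier folds. Define $B$ by
$$qE(S\mid u)=\hat qM(\theta-\vartheta)+B .$$
In (C),

$$\mathcal U-\theta=\Big(\int\hat qM\Big)^{-1}\Big\{(\mathbb P_n-E)S+\int B\Big\}. \tag{A.4}$$

In (V), with $\theta_a=\int\theta\psi_a$, the $a$th coefficient of $\mathcal U-\theta$ is

$$(\lambda_a-1)\theta_a+\lambda_a(\mathbb P_n-E)\{\psi_a(\hat qM)^{-1}S\}+\lambda_a\int\psi_a(\hat qM)^{-1}B, \tag{A.5}$$

and $\sum_a(1-\lambda_a)^2|\theta_a|^2\le L^2\omega_*^{-2\beta}$.

In Step 2, $E(wx^\top\mid u)=0$ and $E(wz^\top\mid u)=\Omega$ give $B=\tilde O(\delta_nn^{-\kappa})$. The score has bounded conditional second moment. In (V), only $O(N)$ weights are nonzero, where $N=n^{1/(2\beta+1)}$. Hence $\|\tau\|_2=\tilde O(n^{-b})$ in both settings.

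Finally, in (V), Cauchy–Schwarz applied to the Fourier series gives
$$\|\tau\|_\infty\le CN^{1/2}\|\tau\|_2+CN^{1/2-\beta}=\tilde O(n^{-1/6}).\qquad\square$$

Let $\mathcal A$ denote the information in all folds preceding the current set of fine fits, and let $\xi=(\xi_1,\dots,\xi_K)$.

**Lemma A.2.** *Let $\phi$ be $\mathcal A$-measurable, with derivatives of orders $0$ to $K+1$ that are $\tilde O(1)$. For a new observation,*

$$\mathcal D\phi=\phi(\epsilon+z^\top\tau+x^\top e)+\tilde O(n^{-b-\eta_0})+R,\qquad E(R^2\mid\mathcal A,u,x,z,\epsilon)=\tilde O(1/T).$$

*Let $W(u,x,z)$ be bounded and $\mathcal A$-measurable, and put $F=E(WR\mid\mathcal A,\xi)$. Then $E(F^2\mid\mathcal A)=\tilde O(1/n)$. If also $E(Wx\mid u,\mathcal A)=\tilde O(n^{-\kappa})$, then $E(F^2\mid\mathcal A)=\tilde O\{1/(nT)\}$.*

**Proof.** Put $a=x^\top(\tilde g-\bar g)=\tilde O(n^{-\kappa})$. The $l$th factor in (2.3) is $a+x^\top\xi_l$. Expanding the products gives

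$$\mathcal D\phi=\sum_{i=0}^K\frac{\phi^{(i)}(\tilde\epsilon)}{i!}a^i+\sum_{\emptyset\ne H\subseteq\{1,\dots,K\}}C_H\prod_{l\in H}x^\top\xi_l(u),$$

where

$$C_H=\sum_{i=\max H}^K\frac{\phi^{(i)}(\tilde\epsilon)}{i!}a^{i-|H|}.$$

Since $\tilde\epsilon+a=\epsilon+z^\top\tau+x^\top e$, Taylor's formula and (A.3) handle the first sum. Call the second sum $R$. Its terms are centered with respect to $\xi$, and the term indexed by $H$ has second moment $\tilde O(T^{-|H|})$.

Given $\mathcal A$, the variable $F$ is a sum of independent centered contributions from the cubes. Each cube has volume $V=\tilde O(T/n)$ and contributes a second moment $\tilde O(V^2/T)$. Summing over the $1/V$ cubes gives $\tilde O(1/n)$.

For the last claim, note that $C_{\{l\}}=\phi'(\epsilon)1_{\{l=1\}}+\tilde O(n^{-\kappa})$. By independence of $\epsilon$, we get $E(WC_{\{l\}}x\mid u,\mathcal A)=\tilde O(n^{-\kappa})$. Each cube then contributes only $\tilde O(V^2/T^2)$. $\square$

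The residuals remain blurred by $x^\top e$, so $f$ cannot be learned to root-$n$ accuracy from them directly. The next lemma shows that the constraints in Step 3 are still accurate enough.

**Lemma A.3.** *Uniformly over $\phi\in\mathcal B_n$ and $0\le l\le k$, we have $\hat\mu_l(\phi)-\mu_l(\phi)=\tilde O(n^{-\kappa})$. Moreover,*

$$\mu_l(\hat\phi_j)=\tilde O(r_n^{k+1-l}+n^{-b})\quad(j\le l\le k),\qquad\|\hat\phi_j-\phi_j\|_{L^2(f)}=o_p(1).$$

**Proof.** Apply Lemma A.2 with $W=1$, and Chebyshev's inequality, to the derivatives of $\varphi_0,\dots,\varphi_\ell$. By linearity and $\|\tau\|_2=\tilde O(n^{-b})$, uniformly over $\mathcal B_n$,

$$\begin{aligned}\hat\mu_l(\phi)&=E\phi^{(l)}(\epsilon+x^\top e)+\tilde O(n^{-b})\\&=\mu_l(\phi)+\sum_{i=1}^{k-l}\frac{E(x^\top e)^i}{i!}\mu_{l+i}(\phi)+\tilde O(r_n^{k+1-l}+n^{-b}).\end{aligned}$$

This gives the first claim. For $\phi=\hat\phi_j$ and $j\le l\le k$, the left side is zero. Downward induction from $l=k$ gives the second claim.

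By (A.1), the criterion in Step 3 equals $\|\phi+\rho_1\|_{L^2(f)}^2-I+o_p(1)$, uniformly over $\mathcal B_n$. Let $\mathcal N$ be the span of $1,\rho_j,\dots,\rho_k$. The minimizer of $\|\phi+\rho_1\|$ over $\mathcal N^\perp$ is $\phi_j$.

The span of the $\varphi_a$ is dense in $L^2(f)$, by uniqueness of Fourier transforms. The functionals $\mu_0,\mu_j,\dots,\mu_k$ are continuous on $L^2(f)$. They are linearly independent, because the Fourier transform of $f$ is nonzero near the origin. So there are fixed trigonometric sums dual to them.

Using these sums, any close trigonometric approximation to $\phi_j$ can be corrected slightly to lie in $\mathcal N^\perp$. A further correction of size $o_p(1)$ makes it satisfy the empirical constraints. The result lies in $\mathcal B_n$ with probability tending to one. Therefore
$$\|\hat\phi_j+\rho_1\|^2\le\|\phi_j+\rho_1\|^2+o_p(1).$$
The projection of $\hat\phi_j$ on $\mathcal N$ is $o_p(1)$ by the first claim, so Pythagoras' theorem completes the proof. $\square$

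**Proof of Theorems 2.1 and 2.3(a).** By (A.1) and Lemma A.3,
$$\hat\mu_1(\hat\phi_j)\to-E\phi_j\rho_1=\iota_{jk}$$
in probability. Hence $\hat J\to J_k$ uniformly in probability. Lemmas A.2 and A.3 also give

$$\sup_uE(|\hat S-S_k|^2\mid u,\mathcal A)=o_p(1). \tag{A.6}$$

We next bound the bias. Fix $j$, write $\mu_l=\mu_l(\hat\phi_j)$, and condition on $\mathcal A$. Taylor's formula gives

$$E\{\hat z_j\hat\phi_j(\epsilon+z^\top\tau+x^\top e)\mid u\}=\mu_1\Omega_j\tau+\sum_{l=0}^k\frac{\mu_l}{l!}E\{\hat z_j(x^\top e)^l\mid u\}+\tilde O(n^{-\kappa}|\tau(u)|+r_n^{k+1}).$$

The terms of the sum fall into three groups.

- For $l=0$, we have $\mu_0=\tilde O(n^{-\kappa})$ and $E(\hat z_j\mid u)=\tilde O(\delta_n)$.
- For $1\le l<j$, the vector $z_j$ is orthogonal to $\mathcal P_l$, so the term is $\tilde O(\delta_nr_n)$.
- For $j\le l\le k$, Lemma A.3 bounds the term by $\tilde O(r_n^{k+1}+n^{-b}r_n)$.

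Sum over $j$ and use (A.3) and Lemma A.1. In Step 4 we obtain

$$B=B_0+q\sum_jE(\hat z_jR_j\mid u,\mathcal A,\xi),\qquad\|B_0\|_2=o_p(n^{-b}),$$

where $R_j$ is the remainder of Lemma A.2 for $\hat\phi_j$. Since $E(\hat z_jx^\top\mid u,\mathcal A)=\tilde O(\delta_n)$, the last part of that lemma applies. The integral of $B-B_0$ against any bounded $\mathcal A$-measurable function of $u$ thus has conditional second moment $\tilde O\{1/(nT)\}=o_p(1/n)$.

In (C), (A.4) and (A.6) now give
$$\hat\theta-\theta=\bar J_k^{-1}\mathbb P_nS_k+o_p(n^{-1/2}).$$
The last average uses $n\{1-o(1)\}$ observations, and the distribution of $S_k$ does not depend on $(\theta,g)$. Theorem 2.1 follows from the central limit theorem.

In (V), apply Bessel's inequality to $B_0$, and sum the other errors over the $O(N)$ nonzero weights in (A.5). Up to a function of $L^2$ norm $o_p(n^{-b})$, the error $\hat\theta-\theta$ has coefficients

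$$(\lambda_a-1)\theta_a+\lambda_a\mathbb P_n\{\psi_a(qJ_k)^{-1}S_k\}.$$

The weights are $\mathcal A$-measurable and equal within each sine–cosine pair. Given $\mathcal A$, the expected sum of squares of these coefficients is therefore at most

$$\frac{L^2}{\omega_*^{2\beta}}+\{1+o_p(1)\}\frac{v_k\omega_*}{\pi n}\int_0^1(1-t^\beta)^2dt .$$

By (2.4), where now $v\to v_k$ in probability, this is $\{\mathcal R_k+o_p(1)\}n^{-2b}$. Since the loss is truncated, Theorem 2.3(a) follows. $\square$

### A.2. Lower bounds

We randomize $g$ so that its fine oscillations produce the nuisance terms in (A.2). For a partition into cubes $Q$, write $\theta_Q$ for the average of a function $\theta$ over $Q$. We use the same symbol for the resulting step function.

**Lemma A.4.** *Assume the hypotheses of Theorem 2.2 or 2.3(b). Fix a constant $\theta_0$, a function $g_0$ and $\eta\in(0,1)$. There is a partition into polynomially many cubes of side $h\to0$, with $hN\to0$ in (V), with the following property.*

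*To each $\theta$ one can assign a distribution for $g$, supported where $\|g-g_0\|_\gamma=o(1)$. In the resulting mixture model, for large $n$, the Fisher information in direction $\dot\theta$ satisfies $\mathcal I\le Cn\|\dot\theta\|_2^2$. If $\max_Q|\theta_Q-\theta_0|\le\ell n^{-b}$, then*

$$\mathcal I\le n\int\dot\theta^\top J_k\dot\theta\,q+Cn\|\dot\theta\|_2\big(\sqrt\eta\,\|\dot\theta\|_2+\|\dot\theta-\dot\theta_Q\|_2\big). \tag{A.7}$$

*The constant $C$ does not depend on $\eta$.*

**Proof.** Choose $\gamma<\gamma_1<\gamma_2$, with $k\gamma_2<mb$ if $k\ge2$, and with $\gamma_2<\beta$ in (V). Take $h\asymp n^{-b/(k\gamma_2)}$ and $\Delta=h^{\gamma_1}$. Then

$$\Delta h^{-\gamma}\to0,\qquad \ell n^{-b}\Delta^{-k}\to0,\qquad nh^m\to0\ \text{ if }k\ge2,$$

and $hN\to0$ in (V).

*The mixture.* Let $\chi$ be a smooth function with values in $[0,1]$ and compact support inside the unit cube, equal to one outside a set of measure $\eta$. Let $\chi_Q$ be its rescaling to $Q$. Put

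$$g=g_0+\sum_Q\chi_Qe_Q ,$$

where the $e_Q\in[-\Delta,\Delta]^d$ are independent. Then $\|g-g_0\|_\gamma=O(\Delta h^{-\gamma})=o(1)$.

Let $\nu_0$ be the uniform density on $[-\Delta,\Delta]^d$. Let $\tilde\nu$ be $\nu_0$ multiplied by a cutoff of the same kind as $\chi$, rescaled to this cube. Give $e_Q$ the density

$$\nu_Q=\nu_0+\sum_{1\le|\alpha|\le k}t_{Q,\alpha}(-\partial)^\alpha\tilde\nu,\qquad t_{Q,\alpha}=c_\alpha(u_Q)^\top\Lambda(\theta_Q-\theta_0).$$

Here $u_Q$ is the center of $Q$. The map $\Lambda$ is continuously differentiable, 1-Lipschitz, bounded by $C\ell n^{-b}$, and equal to the identity on the ball of radius $\ell n^{-b}$. Since $|t_{Q,\alpha}|\Delta^{-k}\to0$, the ratio $\nu_Q/\nu_0$ tends to one uniformly. Also $\nu_Q$ integrates to one, so it is a density.

*One cube.* Condition on the design, which is ancillary. The responses in different cubes are independent. In $Q$ they have density $p=\int p_e\,\nu_Q(e)\,de$, where

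$$p_e=\prod_{u_i\in Q}f(\epsilon_i),\qquad \epsilon_i=y_i-z_i^\top\theta(u_i)-x_i^\top\{g_0(u_i)+\chi_Q(u_i)e\}.$$

Differentiate in direction $\dot\theta$ and integrate by parts in $e$. This gives

$$\dot p=\int p_e\,(U\nu_Q+V\tilde\nu)\,de,$$

where

$$U=-\sum_{u_i\in Q}z_i^\top\dot\theta(u_i)\rho_1(\epsilon_i),\qquad V=\sum_\alpha\dot t_{Q,\alpha}\frac{\partial_e^\alpha p_e}{p_e}.$$

Under $p_e$, the $\epsilon_i$ are independent with density $f$, so the law of $(U,V)$ does not depend on $e$. By Cauchy–Schwarz,
$$\frac{\dot p^2}{p}\le\int p_e\nu_Q\Big(U+V\frac{\tilde\nu}{\nu_Q}\Big)^2de .$$
Also $\int(\tilde\nu/\nu_Q-1)^2\nu_Q\le\eta+o(1)$. For large $n$, the information in the cube is therefore at most

$$\big[\{E(U+V)^2\}^{1/2}+2\sqrt\eta\,(EV^2)^{1/2}\big]^2. \tag{A.8}$$

*Summation over cubes.* Leibniz' rule splits $V$ into two parts. The first consists of the single-observation terms

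$$\sum_{u_i\in Q}\sum_\alpha\dot t_{Q,\alpha}\{-\chi_Q(u_i)\}^{|\alpha|}x_i^\alpha\rho_{|\alpha|}(\epsilon_i).$$

The second consists of products of factors $\rho_l(\epsilon_i)$, $l\ge1$, over two or more distinct observations. Terms that involve different sets of observations are orthogonal, because $E\rho_l=0$.

For $k=1$ there are no such products. For $k\ge2$, if $Q$ contains $n_Q$ observations, their total second moment is at most $C|\dot\theta_Q|^2\sum_{r=2}^k\binom{n_Q}r$. Averaging over the design and summing over cubes gives at most
$$Cn^2h^m\|\dot\theta\|_2^2=o(n)\|\dot\theta\|_2^2 .$$
The single-observation terms in $U$ and $V$ contribute at most $Cn\|\dot\theta\|_2^2$. This proves the first bound.

Now suppose that $\Lambda$ acts as the identity, so that $\dot t_{Q,\alpha}=c_\alpha(u_Q)^\top\dot\theta_Q$. By (A.2) and continuity of $c_\alpha$, the term of $U+V$ belonging to one observation differs from $\dot\theta(u)^\top S_k$, in $L^2$, by at most
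$$C\big(\sqrt\eta\,\|\dot\theta\|_2+\|\dot\theta-\dot\theta_Q\|_2\big).$$
Summing (A.8) gives (A.7). $\square$

We use the van Trees inequality [11] in the following form. Suppose that $\zeta$ has a continuously differentiable, compactly supported prior density with information matrix $\mathcal I_0$. Suppose that the likelihood is absolutely continuous in each coordinate of $\zeta$, with centered score and information matrix $\mathcal I(\zeta)$. Then every estimator of $D\zeta$ has Bayes mean squared error matrix at least
$$D\{E\mathcal I(\zeta)+\mathcal I_0\}^{-1}D^\top .$$

Below, the coordinates of $\zeta$ are independent and identically distributed. Their density is smooth and compactly supported, with mean zero, variance at most one and Fisher information at most $1+\eta$. A smoothly truncated normal density, suitably rescaled, has these properties.

**Proof of Theorem 2.2.** Let $\theta=\theta_0+Hn^{-1/2}\zeta$ for a fixed $H$, and draw $g$ as in Lemma A.4. For large $n$, these parameters lie in the stated neighbourhood.

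Project $c^\top\theta^\circ$ onto the range of $c^\top\theta$ under the prior. This does not increase the loss, and it bounds the scaled loss by a constant independent of $n$. For large $A$, the truncated minimax risk is therefore at least the untruncated Bayes risk of the projected estimator. By (A.7) and the van Trees inequality, this is at least

$$c^\top\big[\bar J_k+\{C\sqrt\eta+(1+\eta)H^{-2}\}\mathbf I_p\big]^{-1}c .$$

Let $H\to\infty$ and $\eta\to0$. $\square$

**Proof of Theorem 2.3(b).** We follow the van Trees approach to Pinsker's bound [1], in the mixture model of Lemma A.4 with $\theta_0=0$ and $g_0=0$.

Fix $\eta_1\in(0,1)$. By smoothing and cutting off a multiple of $(qJ_k)^{-1/2}$, choose a smooth matrix function $G$ with compact support in $(0,1)$ such that

$$G^\top qJ_kG\preceq\mathbf I_p,\qquad(1-\eta_1)v_k<\int\operatorname{tr}GG^\top<v_k .$$

Define $\omega_*$ by (2.4) with $v=v_k$. Put
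$$ns_a^2=(\omega_*/\omega_a)^\beta-1\quad\text{for }\eta_1\omega_*\le\omega_a\le\omega_*,$$
and $s_a=0$ otherwise. Take the prior

$$\theta(u)=G(u)\sum_as_a\zeta_a\psi_a(u),\qquad\zeta_a\in\mathbb R^p .$$

There are $O(N)$ terms, and $\|\theta\|_2\le Cn^{-b}$ always.

We first check that the prior concentrates on the parameter set. The terms of $\theta^{(\beta)}$ that involve derivatives of $G$ have norm $O(1/N)$. The squared norm of the remaining term is a quadratic form in $\zeta$ with operator norm $O(1/N)$, so its variance is $O(1/N)$. Its mean is at most

$$\{1+o(1)\}\,\frac{\omega_*^{2\beta+1}}{\pi n}\int_0^1(t^\beta-t^{2\beta})\,dt\int\operatorname{tr}GG^\top,$$

which has a limit strictly below $L^2$ by (2.4). So $\theta$ belongs to the parameter set with probability tending to one. Hoeffding's inequality and a union bound also give $\max_Q|\theta_Q|\le\ell n^{-b}$ with probability tending to one.

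For a direction $\dot\zeta$, we have $\dot\theta=G\sum_as_a\dot\zeta_a\psi_a$. Put $\Sigma=\sum_as_a^2|\dot\zeta_a|^2$. Then
$$\int\dot\theta^\top J_k\dot\theta\,q\le\Sigma,\qquad\|\dot\theta\|_2^2\le C\Sigma .$$
Poincaré's inequality gives $\|\dot\theta-\dot\theta_Q\|_2^2\le Ch^2N^2\Sigma=o(\Sigma)$. By Lemma A.4, for small $\eta$ and large $n$,
$$E\mathcal I(\zeta)+\mathcal I_0\preceq(1+\eta_1)\operatorname{diag}\{(1+ns_a^2)\mathbf I_p\}.$$

Apply the van Trees inequality to $\theta(u)$ for each $u$, combine the sine–cosine pairs, and integrate. The Bayes risk is at least

$$\frac{1-\eta_1}{1+\eta_1}\,v_k\sum_a\frac{s_a^2}{1+ns_a^2}\ \sim\ \frac{1-\eta_1}{1+\eta_1}\,\frac{v_k\omega_*}{\pi n}\int_{\eta_1}^1(1-t^\beta)\,dt .$$

Projecting the estimator onto the $L^2$ ball of radius $Cn^{-b}$ does not increase its loss and makes the scaled loss bounded. Hence truncation at a large $A$ has no effect, and the prior mass outside the parameter set contributes $o(1)$. Finally,
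$$\frac{v_k\omega_*\beta}{\pi n(\beta+1)}=\mathcal R_kn^{-2b},$$
so letting $\eta_1\to0$ completes the proof. $\square$
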